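\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Worst-Case Q-Order of the Newton-type Proximal Gradient Method in the Distance to the Pareto Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Jiang, Tang and Yang (arXiv:2308.10140) proved that the iterates of the Newton-type proximal gradient method for multiobjective optimization (NPGMO) converge Q-quadratically to their limit when the smooth parts are strongly convex and have Lipschitz Hessians. Since Pareto solutions are usually not isolated, one would like the same estimate for the distance $\delta_k$ from the $k$th iterate to the Pareto set. We show that this estimate fails, and we determine how much of it survives under the same assumptions, for $m\ge2$ objectives and finite-valued convex regularizers. For group lasso and nuclear norm regularizers on disjoint blocks, $\delta_{k+1}=O(\delta_k^{2^m/(2^m-1)})$, and for every $m$ a group lasso problem attains this exponent. For general regularizers, $\delta_{k+1}/\delta_k\to0$, but no Q-order above one is guaranteed. If every weight vector supporting the limit is positive, then $\sum_k(\delta_{k+1}/\delta_k)^{m/2}<\infty$, and the exponent $m/2$ cannot be lowered.
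\end{abstract}

\section{Introduction}
We study the multiobjective composite optimization problem
\begin{equation}
\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i, \tag{MCOP}\label{MCOP}
\end{equation}
where $m\ge2$, each $f_i$ is strongly convex and twice continuously differentiable, and each regularizer $g_i:\R^n\to\R$ is convex.

Newton's method for smooth multiobjective problems is due to Fliege, Gra\~na Drummond and Svaiter \cite{FD2009}, and its local theory was refined by Wang et al.\ \cite{WHY2019}. For composite problems, Tanabe et al.\ \cite{TFY2019} introduced a proximal gradient method, and Ansary \cite{A2023} introduced its Newton-type counterpart, NPGMO. Chen et al.\ \cite{CJTY} proved that the iterates of NPGMO converge to a Pareto solution $x^*$. They also showed that $\nm{x^k-x^*}$ tends to zero Q-superlinearly if the Hessians are continuous, and Q-quadratically if they are Lipschitz. Later local results for quasi-Newton and preconditioned variants \cite{J2023,CY2026} use the same error measure. The lower bounds in \cite{S2025,WWH2026} concern the global complexity of other methods.

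With one objective, $x^*$ is the only solution, so $\nm{x^k-x^*}$ is the distance to the solution set, and its quadratic decay is well known \cite{LSS2014}. With several objectives, $x^*$ is just the point of the Pareto set $\PS$ that the run happens to select. When solutions are not isolated, the rates of Newton-type methods are customarily stated for the distance to the solution set \cite{YF2001,YZS2019}, which here is
$$\delta_k:=\dist(x^k,\PS).$$
This leads to the following question: How far can the Q-rates of \cite{CJTY} be extended from $\nm{x^k-x^*}$ to $\delta_k$?

We answer it with matching upper and lower bounds. Although NPGMO treats the regularizers exactly, the answer depends on them and on the number of objectives. Our results for \eqref{MCOP} are the following.

(i) Suppose the Hessians are Lipschitz and the $g_i$ are nonnegative combinations of Euclidean or nuclear norms of common disjoint blocks. Then $\{\delta_k\}$ has Q-order
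$$\frac{2^m}{2^m-1},$$
which is $4/3$ for two objectives and $8/7$ for three. For every $m$, this order is exact for a problem with a common group lasso regularizer and $f_i\in C^\infty$. For polyhedral regularizers, by contrast, the order is $2$.

(ii) For the same norm regularizers and $\alpha$-H\"older Hessians, Q-superlinear convergence of $\{\delta_k\}$ is guaranteed if and only if $\alpha>1-2^{1-m}$. Thus the superlinear theorem of \cite{CJTY} does not extend to $\delta_k$ either.

(iii) For Lipschitz Hessians and arbitrary finite-valued convex $g_i$, we still have $\delta_{k+1}/\delta_k\to0$. If every weight vector supporting $x^*$ is positive, then
$$\sum_k\left(\delta_{k+1}/\delta_k\right)^{m/2}<\infty .$$
For every $m$, we construct such a problem for which the series diverges with every smaller exponent. On this problem $\{\delta_k\}$ has no Q-order above one.

These are worst-case statements about consecutive iterates, and the examples use particular starting points. With Lipschitz Hessians, $\{\delta_k\}$ always converges R-quadratically, since $\delta_k\le\nm{x^k-x^*}$. The Q-order drops because $\PS$ can be tangent to the direction of approach. An iterate that is very close to $\PS$ may then take a comparatively long step, and the next error is governed by the length of that step.

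Two of our tools have well-known origins. The exponent in (i) comes from facial reduction. We adapt the error bounds of Wang and Pang \cite{WP1994} and Sturm \cite{S2000} to obtain a componentwise version on the simplex, and our example contains a chain of quadratic inequalities of the kind used to show that such bounds are sharp. Result (iii) uses the spherical cap argument from the approximation of convex bodies \cite{D1974}. The matching example borrows the idea of nested convex sets with nonsummable gaps from Bolte et al.\ \cite{BDLM2010}.

Section \ref{sec2} fixes the notation and assumptions, and Section \ref{sec3} recalls NPGMO. The upper bounds are proved in Section \ref{sec4} and the lower bounds in Section \ref{sec5}. Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
We write $\nm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. Let $[m]=\{1,\dots,m\}$, and let $\Delta_m$ be the unit simplex in $\R^m$. The symbol $\preceq$ denotes the componentwise order on vectors and the semidefinite order on symmetric matrices. For $\lambda\in\R^m$ we put $F_\lambda=\sum_i\lambda_iF_i$, and similarly for $f_\lambda$ and $g_\lambda$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and the run, but not on $k$. We write $a\asymp b$ if $cb\le a\le Cb$.

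\begin{definition}
A point $x$ is a Pareto solution of \eqref{MCOP} if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. The set of Pareto solutions is denoted by $\PS$.
\end{definition}

\begin{definition}
A positive sequence $a_k\to0$ converges Q-superlinearly if $a_{k+1}=o(a_k)$. It has Q-order $q$ if $a_{k+1}=O(a_k^q)$.
\end{definition}

Our assumption involves a parameter $\alpha\in(0,1]$.
\begin{itemize}
\item[$(\mathrm A_\alpha)$] There are $\mu,L>0$ such that, for all $i\in[m]$, the function $g_i:\R^n\to\R$ is convex and
$$\nabla^2f_i(x)\succeq\mu I,\qquad\nm{\nabla^2f_i(x)-\nabla^2f_i(y)}\le L\nm{x-y}^\alpha\qquad(x,y\in\R^n).$$
\end{itemize}
For $\lambda\in\Delta_m$, let $x(\lambda)$ be the unique minimizer of $F_\lambda$. The set of weight vectors supporting a point $x$ is
$$\Lambda(x):=\{\lambda\in\Delta_m:x(\lambda)=x\}.$$
The following facts are standard.

\begin{lemma}\label{lem:P}
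Suppose $(\mathrm A_\alpha)$ holds. Then $x(\cdot)$ is continuous and $\PS=x(\Delta_m)$. In particular, $\PS$ is compact.
\end{lemma}
\begin{proof}
A unique minimizer of $F_\lambda$ is a Pareto solution. Conversely, if $x\in\PS$, then $F(x)$ lies on the boundary of the convex set $F(\R^n)+\R^m_+$, and a supporting hyperplane gives an element of $\Lambda(x)$. The map $x(\cdot)$ is bounded because $\min_iF_i$ is coercive. Its graph is closed, so it is continuous.
\end{proof}

\section{Newton-type proximal gradient method for MCOPs}\label{sec3}
At a point $x$, NPGMO \cite{A2023} solves
\begin{equation}\label{subp}
\min_{d\in\R^n}\max_{i\in[m]}\Big\{\dual{\nabla f_i(x),d}+\tfrac12\dual{d,\nabla^2f_i(x)d}+g_i(x+d)-g_i(x)\Big\}.
\end{equation}
Let $d(x)$ be the solution and $\theta(x)$ the optimal value. The objective in \eqref{subp} is $\mu$-strongly convex and vanishes at $d=0$, so
\begin{equation}\label{theta}
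\theta(x)\le-\tfrac\mu2\nm{d(x)}^2 .
\end{equation}
The optimality condition provides $\lambda\in\Delta_m$ with
\begin{equation}\label{opt}
-\nabla f_\lambda(x)-\nabla^2f_\lambda(x)d(x)\in\partial g_\lambda(x+d(x)).
\end{equation}

\medskip\noindent\textbf{Algorithm 1 (NPGMO).} Choose $x^0\in\R^n$ and $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $d^k=d(x^k)$ and $\theta^k=\theta(x^k)$. Stop if $d^k=0$.
\item Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $F_i(x^k+td^k)-F_i(x^k)\le\sigma t\theta^k$ for all $i\in[m]$.
\item Set $x^{k+1}=x^k+t_kd^k$.
\end{enumerate}

The algorithm stops exactly at Pareto solutions. We consider only infinite runs, for which $\delta_k>0$ for all $k$.

\begin{lemma}[Theorems 4.2 and 4.4 of \cite{CJTY} and their proofs]\label{lem:CJTY}
Suppose $(\mathrm A_\alpha)$ holds. Then $\{x^k\}$ converges to some $x^*\in\PS$, and $F(x^*)\preceq F(x^k)$ for all $k$. Moreover, $t_k=1$ for all large $k$, and $e_k:=\nm{x^k-x^*}$ converges Q-superlinearly.
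\end{lemma}

We need a H\"older version of the quadratic estimate in \cite{CJTY}. As in the smooth case \cite{FD2009}, it follows by comparing consecutive directions.

\begin{lemma}\label{lem:rate}
Suppose $(\mathrm A_\alpha)$ holds. Then
$$\limsup_{k\to\infty}\frac{e_{k+1}}{e_k^{1+\alpha}}\le\frac{L}{(1+\alpha)\mu}.$$
\end{lemma}
\begin{proof}
Let $t_k=1$ and take $\lambda$ from \eqref{opt} at $x^k$. Then
$$\xi:=\nabla f_\lambda(x^{k+1})-\nabla f_\lambda(x^k)-\nabla^2f_\lambda(x^k)d^k\in\partial F_\lambda(x^{k+1}),\qquad\nm{\xi}\le\tfrac{L}{1+\alpha}\|d^k\|^{1+\alpha}.$$
At $x^{k+1}$, bound the maximum in \eqref{subp} from below by the $\lambda$-average. With \eqref{theta}, this gives
$$\langle\xi,d^{k+1}\rangle+\tfrac\mu2\|d^{k+1}\|^2\le\theta^{k+1}\le-\tfrac\mu2\|d^{k+1}\|^2 .$$
Hence $\mu\|d^{k+1}\|\le\nm\xi$. Finally, $\|d^k\|/e_k\to1$ by Lemma \ref{lem:CJTY}.
\end{proof}

For $\alpha=1$, this halves the constant $L/\mu$ of \cite{CJTY}. The new constant is the classical sharp one for the scalar Newton method.

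\section{Convergence of NPGMO to the Pareto set}\label{sec4}
In this section, $\{x^k\}$ is an infinite run of Algorithm 1 and $x^*$ is its limit. Since
\begin{equation}\label{basic}
\delta_{k+1}\le e_{k+1}\le Ce_k^{1+\alpha},
\end{equation}
our task is to bound $e_k$ in terms of $\delta_k$.

\subsection{An inequality for the weights}
Choose $y^k\in\PS$ nearest to $x^k$ and $\nu^k\in\Lambda(y^k)$. Set
$$\rho_k:=\|y^k-x^*\|,\qquad v^k:=F(x^*)-F(y^k),\qquad\phi_k:=\langle\nu^k,v^k\rangle.$$
Then $|e_k-\rho_k|\le\delta_k$ and $y^k\to x^*$. By Lemma \ref{lem:P}, every accumulation point of $\{\nu^k\}$ lies in $\Lambda(x^*)$. Let $K$ be a common Lipschitz constant of the $F_i$ on a ball containing $\PS$ and $\{x^k\}$.

\begin{proposition}\label{prop:key}
Suppose $(\mathrm A_\alpha)$ holds. Then
\begin{equation}\label{key1}
\max_{i\in[m]}v_i^k\le K\delta_k,\qquad\phi_k\ge\tfrac\mu2\rho_k^2 .
\end{equation}
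If $\nu^k\succeq(1-\epsilon)\lambda$ for some $\lambda\in\Lambda(x^*)$ and $\epsilon\in[0,1]$, then
\begin{equation}\label{key2}
\phi_k\le K\epsilon\delta_k .
\end{equation}
\end{proposition}
\begin{proof}
From $F(x^*)\preceq F(x^k)$ we get $v_i^k\le F_i(x^k)-F_i(y^k)\le K\delta_k$. The bound on $\phi_k$ in \eqref{key1} holds because $y^k$ minimizes the $\mu$-strongly convex function $F_{\nu^k}$.

Since $x^*$ minimizes $F_\lambda$, we have $\langle\lambda,v^k\rangle\le0$. The vector $\nu^k-(1-\epsilon)\lambda$ is nonnegative and its entries sum to $\epsilon$. Therefore $\phi_k\le\langle\nu^k-(1-\epsilon)\lambda,v^k\rangle\le K\epsilon\delta_k$.
\end{proof}

\subsection{Superlinear convergence for general regularizers}
\begin{theorem}\label{thm:general}
Suppose $(\mathrm A_1)$ holds. Then the following statements are true.
\begin{itemize}
\item[$\mathrm{(i)}$] $\delta_{k+1}/\delta_k\to0$.
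\item[$\mathrm{(ii)}$] If every vector in $\Lambda(x^*)$ has only positive entries, then $\sum_k(\delta_{k+1}/\delta_k)^{m/2}<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Consider a subsequence along which $\nu^k\to\lambda$. Then $\lambda\in\Lambda(x^*)$, and the numbers
$$\epsilon_k:=\max_{i:\lambda_i>0}\big(1-\nu^k_i/\lambda_i\big)\in[0,1]$$
tend to zero and satisfy $\nu^k\succeq(1-\epsilon_k)\lambda$. By \eqref{key2}, $\phi_k/\delta_k\to0$ along this subsequence. As $\Delta_m$ is compact, $\phi_k=o(\delta_k)$ along the whole sequence. Now \eqref{key1} gives $e_k^2\le2\delta_k^2+2\rho_k^2=o(\delta_k)$, and \eqref{basic} proves (i).

(ii) If $\delta_k>e_k/2$, then $\delta_{k+1}/\delta_k\le Ce_k$ by \eqref{basic}. These indices contribute a finite amount to the series. It remains to treat the set $\mathcal K$ of sufficiently large $k$ with $\delta_k\le e_k/2$.

The accumulation points of $\{\nu^k\}$ are positive, so the entries of $\nu^k$ are bounded away from zero for large $k$. By \eqref{key1}, we have $0\le\phi_k\le\nu_i^kv_i^k+K\delta_k$ for each $i$. Together with $v_i^k\le K\delta_k$, this yields
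\begin{equation}\label{vbound}
\|v^k\|\le C\delta_k\qquad(k\in\mathcal K).
\end{equation}

Let $k\in\mathcal K$. Then $\rho_k\ge e_k/2$, so $\phi_k\ge\mu e_k^2/8$. For $l>k$, the point $y^l$ minimizes $F_{\nu^l}$, so $\langle\nu^l,v^k\rangle\le\phi_l$. Since $\phi_l=o(\delta_l)$ and $\delta_l\le e_l\le Ce_k^2$, we have $\sup_{l>k}\phi_l=o(e_k^2)$. Consequently,
\begin{equation}\label{sep0}
\langle\nu^k-\nu^l,v^k\rangle\ge\tfrac{\mu}{16}e_k^2\ge c\,\delta_{k+1}\qquad(k\in\mathcal K,\ l>k).
\end{equation}
Let $E=\{w\in\R^m:\sum_iw_i=0\}$. By \eqref{sep0}, the projection of $v^k$ onto $E$ is nonzero. Let $\mathbf n^k$ be its normalization. From \eqref{vbound} and \eqref{sep0} we obtain
\begin{equation}\label{sep1}
\langle\nu^k-\nu^l,\mathbf n^k\rangle\ge\varepsilon_k:=c\,\delta_{k+1}/\delta_k\qquad(k\in\mathcal K,\ l>k),
\end{equation}
where we may assume $\varepsilon_k<1$ by (i).

For $k\in\mathcal K$, consider the cap
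$$D_k:=\{\nu^k+w:\ w\in E,\ \nm w\le1,\ \langle w,\mathbf n^k\rangle>1-\varepsilon_k\}.$$
If $l>k$ and $z\in D_l$, then \eqref{sep1} gives $\langle z-\nu^k,\mathbf n^k\rangle\le1-\varepsilon_k$, so $z\notin D_k$. Thus the caps are pairwise disjoint, and they lie in a bounded part of an $(m-1)$-dimensional affine space. Up to a null set, $D_k$ contains a cone of height $\varepsilon_k$ over an $(m-2)$-dimensional ball of radius $\sqrt{\varepsilon_k}$. Its volume is therefore at least $c\,\varepsilon_k^{m/2}$. Summing the volumes proves (ii).
\end{proof}

\subsection{Order of convergence for norm regularizers}
\begin{definition}
The functions $g_1,\dots,g_m$ are \emph{block norm regularizers} if the coordinates of $x$ can be arranged into disjoint matrices $X_1,\dots,X_J$ so that
$$g_i(x)=\sum_{j\in[J]}\omega_{ij}\nm{X_j}_*,\qquad\omega_{ij}\ge0,$$
where $\nm\cdot_*$ is the nuclear norm.
\end{definition}
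Blocks of size $1\times1$ give weighted $\ell_1$ norms, and blocks with one column give the group lasso.

For these regularizers, $\Lambda(x^*)$ is described by a linear matrix inequality. Sturm's theorem \cite{S2000} would bound the distance from $\nu^k$ to $\Lambda(x^*)$. However, \eqref{key2} requires a componentwise comparison, which is stronger near the boundary of the simplex. The next lemma obtains it at the cost of one square root per dimension.

\begin{lemma}\label{lem:LMI}
Let $M$ be an affine map from $\R^m$ to a space of symmetric matrices. Let $\mathcal A$ be an $r$-dimensional affine subspace of $\{\lambda:\sum_i\lambda_i=1\}$, and let $S=\{\lambda\in\mathcal A\cap\Delta_m:M(\lambda)\succeq0\}$. There are $C,\epsilon_0>0$ such that, whenever $0<\epsilon\le\epsilon_0$ and
\begin{equation}\label{approx}
\nu\in\Delta_m,\qquad\dist(\nu,\mathcal A)\le\epsilon,\qquad M(\nu)\succeq-\epsilon I,
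\end{equation}
some $\lambda\in S$ satisfies $\nu\succeq(1-C\epsilon^{2^{-r}})\lambda$.
\end{lemma}
\begin{proof}
If $S=\emptyset$, compactness shows that \eqref{approx} has no solution for small $\epsilon$. So let $S\ne\emptyset$. By appending the block $\operatorname{diag}(\lambda)$ to $M(\lambda)$, we may assume that $M(\lambda)\succeq0$ implies $\lambda\succeq0$.

We use induction on $r$. If $r=0$, then $S=\mathcal A=\{\lambda\}$. We have $\nu_i\ge\lambda_i-\epsilon\ge(1-C\epsilon)\lambda_i$ when $\lambda_i>0$, and $\nu_i\ge0$ otherwise.

Let $r\ge1$, and let $\bar\nu$ be the projection of $\nu$ onto $\mathcal A$. Then $M(\bar\nu)\succeq-C\epsilon I$. Let $V$ be the orthogonal complement of $\bigcap_{\lambda\in\mathcal A}\ker M(\lambda)$.

\emph{Case 1: $M(\lambda^0)$ is positive definite on $V$ for some $\lambda^0\in\mathcal A$.} Moving $\bar\nu$ a fraction $C\epsilon$ of the way to $\lambda^0$ gives $\lambda\in S$ with $\nm{\lambda-\nu}\le C\epsilon$. If every nonzero entry of $\lambda$ is at least $\sqrt\epsilon$, then $\nu\succeq(1-C\sqrt\epsilon)\lambda$, which suffices because $r\ge1$. Otherwise $0<\lambda_i<\sqrt\epsilon$ for some $i$. For small $\epsilon_0$, the $i$th coordinate cannot then be constant on $\mathcal A$. Hence $\mathcal A'=\{\lambda'\in\mathcal A:\lambda'_i=0\}$ has dimension $r-1$, and $\dist(\nu,\mathcal A')\le C\sqrt\epsilon$.

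\emph{Case 2: there is no such $\lambda^0$.} Separate $M(\mathcal A)$ from the positive definite operators on $V$. This gives a nonzero $Y\succeq0$, with range in $V$, such that $\operatorname{tr}(M(\lambda)Y)\le0$ on $\mathcal A$. This affine function of $\lambda$ is bounded above on $\mathcal A$ and nonnegative on $S$, so it vanishes on $\mathcal A$. For every $B\succeq0$, the Frobenius norm satisfies
$$\nm{BY}_F^2\le\nm B\nm Y\operatorname{tr}(BY).$$
Taking $B=M(\lambda)$ with $\lambda\in S$ shows that $\mathcal A'=\{\lambda\in\mathcal A:M(\lambda)Y=0\}$ contains $S$. By the definition of $V$, it is a proper affine subspace of $\mathcal A$. Taking $B=M(\bar\nu)+C\epsilon I$ gives $\nm{M(\bar\nu)Y}_F\le C\sqrt\epsilon$. Hence again $\dist(\nu,\mathcal A')\le C\sqrt\epsilon$.

In both cases, $\mathcal A'$ belongs to a finite family of affine subspaces of dimension at most $r-1$ that does not depend on $\nu$ or $\epsilon$. The induction hypothesis for $\mathcal A'$, with $C\sqrt\epsilon$ in place of $\epsilon$, gives the claim.
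\end{proof}

Define
$$q_{m,\alpha}:=\frac{(1+\alpha)2^{m-1}}{2^m-1},\qquad\text{so that}\qquad q_{m,1}=\frac{2^m}{2^m-1}.$$

\begin{theorem}\label{thm:norm}
Suppose $(\mathrm A_\alpha)$ holds and the $g_i$ are block norm regularizers. Then $\delta_{k+1}=O(\delta_k^{q_{m,\alpha}})$.
\end{theorem}
\begin{proof}
Write $|X|=(X^\top X)^{1/2}$. We use two known facts. First, for $\omega\ge0$,
\begin{equation}\label{nuc}
Z\in\omega\,\partial\nm X_*\iff\nm Z\le\omega\ \text{ and }\ Z|X|=\omega X .
\end{equation}
This restates the formula in \cite{W1992}: for a compact singular value decomposition $X=U\Sigma V^\top$, the equation in \eqref{nuc} says that $ZV=\omega U$. Second, $\nm{|X|-|Y|}_F\le\sqrt2\nm{X-Y}_F$ \cite{AY1981}.

Let $\omega_j(\lambda)=\sum_i\lambda_i\omega_{ij}$, and let $Z_j(\lambda)$ be the $j$th block of $-\nabla f_\lambda(x^*)$. Both are linear in $\lambda$. Form a block diagonal matrix $M(\lambda)$ from the blocks
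$$\begin{pmatrix}\omega_j(\lambda)I&Z_j(\lambda)\\Z_j(\lambda)^\top&\omega_j(\lambda)I\end{pmatrix},\qquad j\in[J],$$
together with all entries of $\pm\big(Z_j(\lambda)|X_j^*|-\omega_j(\lambda)X_j^*\big)$ as $1\times1$ blocks. By \eqref{nuc},
$$\Lambda(x^*)=\{\lambda\in\Delta_m:M(\lambda)\succeq0\}.$$
The same matrix, formed at $y^k$ instead of $x^*$, is positive semidefinite at $\lambda=\nu^k$. Its entries are locally Lipschitz in the base point, so $M(\nu^k)\succeq-C\rho_kI$.

Let $k$ be large and $\rho_k>0$. Lemma \ref{lem:LMI} with $r=m-1$ and Proposition \ref{prop:key} give
$$\rho_k^2\le C\rho_k^{2^{1-m}}\delta_k .$$
Hence $\rho_k\le C\delta_k^{2^{m-1}/(2^m-1)}$, which is also true if $\rho_k=0$. The same bound holds for $e_k\le\rho_k+\delta_k$, and \eqref{basic} gives the result.
\end{proof}

For comparison, no order is lost when the regularizers are polyhedral. This includes smooth problems and the $\ell_1$ norm.

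\begin{proposition}\label{prop:poly}
Suppose $(\mathrm A_\alpha)$ holds and each $g_i$ is a maximum of finitely many affine functions. Then $\delta_{k+1}=O(\delta_k^{1+\alpha})$.
\end{proposition}
\begin{proof}
Let $a_{il}$ be the gradients of the pieces of $g_i$ that are active at $x^*$. For large $k$, no other piece is active at $y^k$. Hence there is $\pi=(\pi_{il})\succeq0$ with $\sum_l\pi_{il}=\nu_i^k$ and $\sum_{i,l}\pi_{il}(\nabla f_i(y^k)+a_{il})=0$. The linear system
$$\sum_{i,l}\pi'_{il}\big(\nabla f_i(x^*)+a_{il}\big)=0,\qquad0\preceq\pi'\preceq\pi$$
is solved by $\pi'=0$, and its residual at $\pi'=\pi$ is $O(\rho_k)$. Hoffman's bound \cite{H1952}, whose constant does not depend on the right-hand side, gives a solution with $\epsilon:=\nm{\pi-\pi'}_1\le C\rho_k<1$. Then $\lambda_i=\sum_l\pi'_{il}/(1-\epsilon)$ defines $\lambda\in\Lambda(x^*)$ with $\nu^k\succeq(1-\epsilon)\lambda$. Proposition \ref{prop:key} yields $\rho_k\le C\delta_k$. Thus $e_k\le C\delta_k$, and \eqref{basic} applies.
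\end{proof}

\section{Lower bounds for NPGMO}\label{sec5}
We now show that the exponents in Theorems \ref{thm:general} and \ref{thm:norm} are optimal, the latter whenever $q_{m,\alpha}\ge1$. The line search parameters $\sigma,\gamma\in(0,1)$ are arbitrary and fixed. In all our examples, the iterates alternate between an axis that stays away from $\PS$ and a curve that runs very close to it.

\subsection{Prescribing the iterates}
Write $x=(u,s)\in\R^{n-1}\times\R$, and let $\mathbf e$ be the first coordinate vector of $\R^{n-1}$. Let $g:\R^{n-1}\to\R$ be convex, let $a\in\R^{n-1}$, and put $G(u)=g(u)-\dual{a,u}$. Let $h_1,\dots,h_{m-1}$ be linear forms on $\R^{n-1}$, and put $h_m=-\sum_{j<m}h_j$. We consider the problems
\begin{equation}\label{family}
f_i(x)=\tfrac12\nm x^2+\psi(x)-\dual{a,u}+h_i(u),\qquad g_i(x)=g(u),\qquad i\in[m].
\end{equation}
For $\lambda\in\Delta_m$ and $b_j:=\lambda_m-\lambda_j$, we have
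\begin{equation}\label{Flam}
F_\lambda(x)=\tfrac12\nm x^2+\psi(x)+G(u)-\sum_{j<m}b_jh_j(u).
\end{equation}
Every $b\in\R^{m-1}$ with $\nm b\le1/(2m)$ arises from exactly one $\lambda\in\Delta_m$, and this $\lambda$ is positive. Indeed, $\lambda_m=(1+\sum_jb_j)/m>1/(2m)$.

\begin{proposition}\label{prop:real}
Let $\alpha\in(0,1]$, and suppose $-t\mathbf e\in\partial G(0)$ for all $t\in[0,1]$. Let $p$ and $\eta$ be curves in $\R^{n-1}$ that are analytic near $0$ and of size $O(|s|^3)$. Suppose that, for $0<s\le\bar s$,
$$p_1(s)>0,\qquad\eta(s)\in\partial G(p(s)),\qquad h_i(p(s))=0\quad(i\in[m]).$$
Then there are $\psi$ and $s_*>0$, depending only on $p,\eta,\bar s,\alpha$ and $\sigma$, such that \eqref{family} satisfies $(\mathrm A_\alpha)$ with $\mu=1/2$ and the following statements hold for $0<s\le s_*$.
\begin{itemize}
\item[$\mathrm{(i)}$] NPGMO takes the unit steps
$$(0,s)\mapsto(p(s),0)\mapsto(0,s^+),\qquad s^+:=\alpha\,p_1(s)^{1+\alpha}\in(0,s/2].$$
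\item[$\mathrm{(ii)}$] $\dist((0,s),\PS)\ge s/2$.
\item[$\mathrm{(iii)}$] If $\nm y\le s_*$, $\nm b\le1/(2m)$ and $\sum_{j<m}b_j\nabla h_j\in y+\partial G(y)$, then $\dist((y,0),\PS)\le2|y_1|^{1+\alpha}$.
\end{itemize}
If $\alpha=1$, then $\psi$ is $C^\infty$ and is analytic near the origin.
\end{proposition}
\begin{proof}
We first construct $\psi$. Let $\xi$ be a $C^j$ function of $s$, where $j\ge2$, with $\xi(0)=\xi'(0)=\xi''(0)=0$. Define $T\xi$ by
$$(T\xi)''(s)=\int_0^1\xi''(ts)\,dt,\qquad(T\xi)(0)=(T\xi)'(0)=0 .$$
Then $T\xi$ is $C^j$, $(T\xi)''(0)=0$, and $s(T\xi)'-T\xi=\xi$. The operator $T$ maps $s^l$ to $s^l/(l-1)$ and preserves analyticity. Put
$$\beta:=T\big(\eta+p+(1+\alpha)\operatorname{sgn}(s)|s|^\alpha p_1\mathbf e\big),\qquad\kappa':=T\dual{\beta',p},\qquad\kappa(0):=0 .$$
Both $\beta$ and $\kappa$ are $C^3$ near $0$, and they vanish at $0$ together with their first two derivatives. Define
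$$\psi_0(z,s):=s(z^2+s^2)^{(1+\alpha)/2}-s|s|^{1+\alpha},\qquad\tilde\psi(u,s):=\psi_0(u_1,s)+\dual{\beta(s),u}+\kappa(s).$$
The first term of $\psi_0$ is smooth away from the origin and positively homogeneous of degree $2+\alpha$, so its Hessian is $\alpha$-H\"older. The second derivative of $s|s|^{1+\alpha}$ is $\alpha$-H\"older as well. For $\alpha=1$ we have $\psi_0=sz^2$, and $\tilde\psi$ is analytic.

The value, gradient and Hessian of $\tilde\psi$ vanish at the origin. Let $\chi$ be a smooth compactly supported function that equals $1$ near the origin, and put $\psi(x)=\chi(x/R)\tilde\psi(x)$. For small $R$ we have $\nm{\nabla^2\psi}\le1/2$ everywhere, which gives $(\mathrm A_\alpha)$. We take $s_*$ so small that $\psi=\tilde\psi$ near all points considered below.

(i) Let $f=\frac12\nm\cdot^2+\psi$, and regard $G$ and $h_i$ as functions of $x$. The objective of \eqref{subp} equals
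$$\Big[\dual{\nabla f(x),d}+\tfrac12\dual{d,\nabla^2f(x)d}+G(x+d)-G(x)\Big]+\max_{i\in[m]}h_i(d).$$
The last term is nonnegative, and it vanishes for both proposed steps. It therefore suffices to show that each step $d=x^+-x$ minimizes the bracket, that is,
$$-W\in\partial G(x^+),\qquad W:=x^++\nabla\psi(x)+\nabla^2\psi(x)d .$$

At $x=(0,s)$ with $s>0$,
$$\nabla\psi=\begin{pmatrix}\beta\\\kappa'\end{pmatrix},\qquad\nabla^2\psi=\begin{pmatrix}(1+\alpha)s^\alpha\mathbf e\mathbf e^\top&\beta'\\\beta'^\top&\kappa''\end{pmatrix}.$$
For $x^+=(p,0)$, the definitions of $\beta$ and $\kappa$ give
$$W=\big(p+\beta+(1+\alpha)s^\alpha p_1\mathbf e-s\beta',\ \kappa'+\dual{\beta',p}-s\kappa''\big)=(-\eta,0),$$
as required.

At $x=(p,0)$, with $z=p_1>0$,
$$\nabla\psi=\begin{pmatrix}0\\z^{1+\alpha}\end{pmatrix},\qquad\nabla^2\psi=(1+\alpha)z^\alpha\begin{pmatrix}0&\mathbf e\\\mathbf e^\top&0\end{pmatrix}.$$
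For $x^+=(0,s^+)$ we obtain
$$W=\big((1+\alpha)z^\alpha s^+\mathbf e,\ s^+-\alpha z^{1+\alpha}\big)=(t\mathbf e,0),$$
where $t\in[0,1]$ for small $s_*$. Again $-W\in\partial G(x^+)$.

For both steps, $F_i(x+d)-F_i(x)\le\theta(x)+C\nm d^{2+\alpha}$, where $C$ depends only on $\psi$. By \eqref{theta}, the unit step is accepted when $s_*$ is small. The bound $s^+\le s/2$ follows from $p=O(|s|^3)$.

(ii) By Lemma \ref{lem:P} and \eqref{Flam}, the partial derivative $\partial_sf$ vanishes on $\PS$. It is Lipschitz with constant $3/2$, and $\partial_sf(0,s)=s+\kappa'(s)\ge3s/4$ for small $s$. This proves (ii).

(iii) Let $\lambda$ correspond to $b$. By \eqref{Flam}, the set $\partial F_\lambda(y,0)$ contains $\nabla\psi(y,0)=(0,|y_1|^{1+\alpha})$. Since $F_\lambda$ is $\frac12$-strongly convex, $\nm{(y,0)-x(\lambda)}\le2|y_1|^{1+\alpha}$.
\end{proof}

\subsection{The exact order for the group lasso}
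We begin with an explicit biobjective problem.

\begin{example}\label{ex}
Let $x=(z,w,s)\in\R^3$ and
$$F_{1,2}(x)=\sqrt{z^2+w^2}-z\pm w+\tfrac12\nm x^2+\psi(x).$$
With $\alpha=1$, $p(s)=(s^3,0)$ and $\eta=0$, the construction above gives, near the origin,
\begin{equation}\label{poly}
\psi=sz^2+z\left(\frac{s^3}{2}+\frac{2s^4}{3}\right)+\frac{s^6}{16}+\frac{8s^7}{105}.
\end{equation}
The iterates are $(0,0,s)\mapsto(s^3,0,0)\mapsto(0,0,s^6)$. For small $\vartheta>0$, Proposition \ref{prop:real}(iii) applies to $y=(1-\cos\vartheta)(1,\tan\vartheta)$ with $b=y_2+\sin\vartheta$. These points form a curve on which $w\asymp z^{3/2}$. Hence $(s^3,0,0)$ is within $O(s^{9/2})$ of $\PS$, whereas the next iterate is at distance at least $s^6/2$. No Q-order above $4/3$ is possible.
\end{example}

For more objectives, we link $m-1$ copies of this curve.

\begin{theorem}\label{thm:lowernorm}
Let $m\ge2$ and $1-2^{1-m}\le\alpha\le1$. There is a problem on $\R^{2m-1}$ that satisfies $(\mathrm A_\alpha)$ and has a common group lasso regularizer, together with an infinite run of NPGMO, such that
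$$\delta_{k+1}\ge c\,\delta_k^{\,q_{m,\alpha}}\qquad\text{for all odd }k.$$
If $\alpha=1$, then the $f_i$ are $C^\infty$ and are analytic near the limit.
\end{theorem}
\begin{proof}
Let $u=(z_1,w_1,\dots,z_{m-1},w_{m-1})$. In \eqref{family}, take
$$g(u)=\sum_{j<m}\sqrt{z_j^2+w_j^2},\qquad\dual{a,u}=\sum_{j<m}z_j,$$
$$h_j(u)=w_j-z_{j+1}\quad(j<m-1),\qquad h_{m-1}(u)=w_{m-1}.$$
Since $G(u)\ge|z_1|-z_1$ and $G(0)=0$, we have $-t\mathbf e\in\partial G(0)$ for $t\in[0,1]$.

For small angles $\vartheta_1,\dots,\vartheta_{m-1}$, define
$$\zeta_1:=1-\cos\vartheta_1,\qquad\zeta_{j+1}:=\zeta_j\tan\vartheta_j\quad(j<m).$$
Set $\vartheta_{m-1}=\tau$ and impose the equations
\begin{equation}\label{chain}
\sin\vartheta_{j-1}+2\zeta_j=1-\cos\vartheta_j\qquad(2\le j\le m-1).
\end{equation}
There are no equations if $m=2$. Otherwise, their Jacobian with respect to $(\vartheta_1,\dots,\vartheta_{m-2})$ at the origin is the identity. They therefore determine the angles as analytic functions of $\tau$ that vanish at $\tau=0$.

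Since $\zeta_j=\zeta_{j-1}\tan\vartheta_{j-1}$ and $\zeta_{j-1}\to0$, equation \eqref{chain} gives $\vartheta_{j-1}=(\frac12+o(1))\vartheta_j^2$. For small $\tau>0$, all these quantities are thus positive, and
\begin{equation}\label{orders}
\vartheta_j\asymp\tau^{2^{m-1-j}},\qquad\zeta_1\asymp\tau^{2^{m-1}},\qquad\zeta_m=\zeta_1\prod_{j<m}\tan\vartheta_j\asymp\tau^{2^m-1}.
\end{equation}

Let $y$ be the point whose $j$th block is $(\zeta_j,\zeta_{j+1})$. The $j$th block of $\nabla G(y)$ is $(\cos\vartheta_j-1,\sin\vartheta_j)$. Put $b_0=0$ and $b_j=\zeta_{j+1}+\sin\vartheta_j$ for $1\le j<m$. By \eqref{chain} and the definition of $\zeta_1$, the $j$th block of $y+\nabla G(y)$ is $(-b_{j-1},b_j)$. That is,
\begin{equation}\label{stat}
y+\nabla G(y)=\sum_{j<m}b_j\nabla h_j .
\end{equation}

Obtain $p$ from $y$ by replacing its last coordinate $\zeta_m$ with $0$. Then $h_i(p)=0$ for all $i$. The vector $\eta=\nabla G(p)$ agrees with $\nabla G(y)$, except that its last block is zero. After the substitution $\tau=s^3$, these formulas define analytic curves $p$ and $\eta$ of size $O(|s|^3)$. Hence Proposition \ref{prop:real} applies.

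Start NPGMO at $(0,s_0)$ with $s_0>0$ small. For odd $k$, we have $x^k=(p(s),0)$ for some $s\in(0,s_0]$. Proposition \ref{prop:real}(iii), together with \eqref{stat} and \eqref{orders}, gives
$$\delta_k\le\zeta_m+2\zeta_1^{1+\alpha}\le C\tau^{2^m-1},$$
where we used $(1+\alpha)2^{m-1}\ge2^m-1$. Parts (i) and (ii) of the same proposition give
$$\delta_{k+1}\ge\tfrac\alpha2\zeta_1^{1+\alpha}\ge c\,\tau^{(1+\alpha)2^{m-1}}.$$
Eliminating $\tau$ proves the theorem.
\end{proof}

The limit of this run is the origin. Its weight vectors are given by $(1-b_{j-1})^2+b_j^2\le1$ for $1\le j<m$, with $b_0=0$, which forces $b=0$. So the order drops even though the limit has a unique and positive weight vector.

\begin{corollary}
Fix $m\ge2$ and $\alpha\in(0,1]$. The sequence $\{\delta_k\}$ converges Q-superlinearly for every infinite run on every problem with block norm regularizers satisfying $(\mathrm A_\alpha)$ if and only if $\alpha>1-2^{1-m}$.
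\end{corollary}
\begin{proof}
If $\alpha>1-2^{1-m}$, then $q_{m,\alpha}>1$ and Theorem \ref{thm:norm} applies. Otherwise, take the problem of Theorem \ref{thm:lowernorm} with exponent $1-2^{1-m}$. Its Hessians are bounded, so they are also $\alpha$-H\"older, and $\delta_{k+1}\ge c\,\delta_k$ for all odd $k$.
\end{proof}

\subsection{The exact summability exponent for general regularizers}
\begin{theorem}\label{thm:lowergeneral}
Let $m\ge2$. There is a problem on $\R^{m+1}$ that satisfies $(\mathrm A_1)$, with $f_i\in C^\infty$ and a common Lipschitz convex regularizer, together with an infinite run of NPGMO, such that every vector in $\Lambda(x^*)$ is positive and
$$\sum_k(\delta_{k+1}/\delta_k)^q=\infty\qquad\text{for every }q\in(0,m/2).$$
In particular, $\{\delta_k\}$ has no Q-order above one.
\end{theorem}
\begin{proof}
We first construct points that are separated as in \eqref{sep1}. Let $\varrho=1/(8m)$. For $j\ge1$, put
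$$r_j=\frac{c_0}{j\ln^2(j+1)},\qquad R_j=\varrho+\sum_{i\ge j}r_i,$$
where $c_0$ is chosen so that $\sum_jr_j=\varrho$. Let $N_j$ be a maximal set of unit vectors in $\R^{m-1}$ with pairwise distances at least $\sqrt{2r_j/\varrho}$. By maximality, the balls of this radius centered at the points of $N_j$ cover the unit sphere, so $|N_j|\ge c\,r_j^{-(m-2)/2}$.

List the points $R_j\mathbf n$, $\mathbf n\in N_j$, in order of increasing $j$, as $b^0,b^1,\dots$. If $b^l=R_j\mathbf n$, write $\mathbf n^l=\mathbf n$ and $\varepsilon_l=r_j$. Then $\|b^l\|\le2\varrho$, and
\begin{equation}\label{sep2}
\langle b^l,\mathbf n^l\rangle\ge\varepsilon_l,\qquad\langle b^l-b^{l'},\mathbf n^l\rangle\ge\varepsilon_l\quad(l'>l).
\end{equation}
Indeed, for two points on the same sphere, the second product equals $R_j\|\mathbf n^l-\mathbf n^{l'}\|^2/2\ge r_j$. If $b^{l'}$ lies on a later sphere, the product is at least $R_j-R_{j+1}=r_j$. For $q<m/2$ we have
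\begin{equation}\label{diverge}
\sum_l\varepsilon_l^q\ge c\sum_jr_j^{\,q-(m-2)/2}=\infty,
\end{equation}
because the last exponent is less than one.

Next, let $u=(z,w)\in\R\times\R^{m-1}$, $a=\mathbf e$, and $h_j(u)=w_j$ for $j<m$. Take $\alpha=1$, $p(s)=(s^3,0)$, $\eta=0$ and $\bar s=1$. The function $\psi$ and the number $s_*$ in Proposition \ref{prop:real} do not depend on $g$, so we may fix them before choosing $g$. Near the origin, $\psi$ is the polynomial \eqref{poly}.

For $s_0\in(0,\min\{s_*,1/2\}]$, put $z_0=s_0^3$ and $z_{l+1}=z_l^6$. Since $\varepsilon_l\ge r_{l+1}$, we can choose $s_0$ so small that $\sqrt{z_l}\le\varepsilon_l$ for all $l$. Define
$$g(z,w):=\max\Big\{|z|,\ \sup_{l\ge0}A_l(z,w)\Big\},\qquad A_l(z,w):=(1-z_l)z+\langle b^l,w\rangle .$$
This function is convex and Lipschitz, and $g(z,w)\ge|z|=g(z,0)$. Hence $G\ge0$, $G(p(s))=0$ for $s>0$, and $-t\mathbf e\in\partial G(0)$ for $t\in[0,1]$. The hypotheses of Proposition \ref{prop:real} are satisfied, and the run from $(0,0,s_0)$ is
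$$x^{2l+1}=(z_l,0,0),\qquad x^{2l+2}=(0,0,z_l^2).$$
Its limit is the origin. By \eqref{Flam}, a weight vector in $\Lambda(0)$ satisfies $(1,b)\in\partial g(0)$. This implies $\nm b\le2\varrho$, so the weight vector is positive.

We claim that $A_l$ attains the maximum defining $g$ at the point $\bar y^l:=(z_l,\,z_l^2\mathbf n^l/\varepsilon_l)$. The first inequality in \eqref{sep2} gives $A_l(\bar y^l)\ge z_l$. For $l'\ne l$,
$$\frac{A_l(\bar y^l)-A_{l'}(\bar y^l)}{z_l}=z_{l'}-z_l+\frac{z_l}{\varepsilon_l}\langle b^l-b^{l'},\mathbf n^l\rangle .$$
If $l'>l$, this is nonnegative by \eqref{sep2}. If $l'<l$, then $\|b^l-b^{l'}\|\le1$ shows that it is at least
$$z_{l-1}-z_l-\sqrt{z_l}\ge z_{l-1}-2z_{l-1}^3\ge0 .$$
The claim follows, and so $(-z_l,b^l)\in\partial G(\bar y^l)$.

Consequently, $(0,b)\in\bar y^l+\partial G(\bar y^l)$ for $b=b^l+z_l^2\mathbf n^l/\varepsilon_l$. Here $\nm b\le3\varrho<1/(2m)$ and $\|\bar y^l\|\le2z_l\le s_*$. Parts (iii) and (ii) of Proposition \ref{prop:real} now give
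$$\delta_{2l+1}\le\frac{z_l^2}{\varepsilon_l}+2z_l^2\le\frac{3z_l^2}{\varepsilon_l},\qquad\delta_{2l+2}\ge\frac{z_l^2}{2}.$$
Thus $\delta_{2l+2}/\delta_{2l+1}\ge\varepsilon_l/6$, and the series diverges by \eqref{diverge}.

Finally, $\delta_k\le e_k$ decays faster than any geometric sequence. A Q-order above one would therefore make every positive power of $\delta_{k+1}/\delta_k$ summable, which is not the case.
\end{proof}

\section{Conclusions}\label{sec6}
For strongly convex problems with Lipschitz Hessians and finite-valued convex regularizers, the Q-quadratic convergence of NPGMO to its limit does not extend to the distance to the Pareto set. The order $2$ is preserved for polyhedral regularizers, while the worst-case order for block norm regularizers is exactly $2^m/(2^m-1)$. For general regularizers, the convergence is Q-superlinear with no guaranteed order above one, and $m/2$ is the exact summability exponent of the contraction ratios when all weight vectors of the limit are positive. We have not determined how fast these ratios decay for general regularizers when some weight vanishes, and we have not treated extended-valued regularizers.

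\end{document}
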